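# RATES OF CONVERGENCE FOR CYCLIC GENERALIZED PROJECTIONS AND UNIFORMLY CONVEX RENORMINGS OF BANACH SPACES

Claude

*Autonomous unpublished manuscript*

We study the speed of the Matsushita–Takahashi iteration for finitely many closed convex sets whose intersection has an interior point. A separable Banach space has an equivalent uniformly convex and uniformly smooth norm in which every such iteration converges geometrically if and only if it has an equivalent 2-uniformly convex norm. For $q>2$, the existence of an equivalent $q$-uniformly convex norm is characterized in the same way by the bound $O(n^{-1/(q-2)})$ on the least distance from the first $n$ iterates to the intersection. In the usual norm of an $L^p$ space of dimension at least two, with $1<p<\infty$ and $p\ne2$, the worst-case order of this distance is exactly $n^{-1/|p-2|}$.

## 1. Introduction

Let $C_1,\dots,C_m$ be closed convex subsets of a real Banach space $E$. We consider the problem of finding a point of $F=\bigcap_{i=1}^m C_i$ under the assumption

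$$\operatorname{int}F\neq\emptyset. \tag{1.1}$$

In a Hilbert space, the classical method applies the metric projections $P_i$ onto $C_i$ in turn:

$$x_{n+1}=P_m\cdots P_1x_n,\quad n=0,1,2,\dots. \tag{1.2}$$

Gubin, Polyak, and Raik [9] showed that (1.1) makes this sequence converge *geometrically*, that is, its limit $u$ satisfies $\|x_n-u\|=O(\theta^n)$ for some $\theta\in(0,1)$. See also Bauschke and Borwein [3].

In a uniformly convex and uniformly smooth space, Matsushita and Takahashi [15] studied the iteration

$$x_{n+1}=\Pi_CJ^{-1}\big(\alpha_nJx_n+(1-\alpha_n)JTx_n\big),\quad n=0,1,2,\dots, \tag{1.3}$$

for a relatively nonexpansive mapping $T:C\to C$. Here $J$ is the duality mapping and $\Pi_C$ is the generalized projection. They proved strong convergence when the fixed point set has an interior point and $\liminf\alpha_n(1-\alpha_n)>0$. With $\Pi_i=\Pi_{C_i}$, they deduced that (1.1) implies the strong convergence of

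$$x_{n+1}=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)J\Pi_m\cdots\Pi_1x_n\big),\quad n=0,1,2,\dots. \tag{1.4}$$

Their argument gives no rate.

Rates for such projections are known under other hypotheses. Bargetz and Medjic [2] obtained geometric convergence for two closed subspaces of a space with moduli of power type, under a regularity condition on the Bregman distance. They verified this condition for all pairs with closed sum when the space is both 2-uniformly convex and 2-uniformly smooth, and hence isomorphic to a Hilbert space by Kwapień's theorem [13]. They also showed that the condition can fail in three-dimensional $\ell^3$. In finite dimensions, Schöpfer and Lorenz [18] and Kostic and Salzo [12] obtained geometric rates for linear constraints, under assumptions on the function that generates the distance.

In this paper we ask in which Banach spaces the theorem of Gubin, Polyak, and Raik holds for (1.4), and what replaces it in the others. The iteration depends on the norm but the problem does not, so we allow equivalent norms. Throughout, $\{\alpha_n\}$ is an arbitrary fixed sequence in $[0,1]$ with $\limsup\alpha_n<1$. This covers both the parameters of [15] and the case $\alpha_n=0$. We call a sequence generated by (1.4), from sets satisfying (1.1), a *feasibility sequence*. We write $u$ for its limit, put

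$$e_n=\min_{0\le k\le n}d(x_k,F), \tag{1.5}$$

and consider the properties

- $(R_2)$: $\{x_n\}$ converges geometrically;
- $(R_q)$, for $2<q<\infty$: $e_n=O(n^{-1/(q-2)})$.

The constants, including the ratio $\theta$, may depend on the sequence.

We prove that a separable space has an equivalent uniformly convex and uniformly smooth norm in which all feasibility sequences satisfy $(R_q)$ if and only if it has an equivalent $q$-uniformly convex norm. By Pisier's theorem [17], the latter condition means that the space has martingale cotype $q$. The power type of smoothness thus plays no role, and geometric convergence is attainable in spaces that are not isomorphic to Hilbert spaces. The necessity part needs no separability and uses a single orbit for two half-spaces. For $q>2$, the characterization also holds with $\|Jx_n-Ju\|$ in place of $e_n$; we do not determine the best exponent for $\|x_n-u\|$.

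We then treat (1.3) under an error bound and find the exact order $n^{-1/|p-2|}$ for the usual norm of $L^p$, $p\neq2$. For separable $L^p$ with $1<p<2$, an arbitrarily small change of norm restores geometric convergence. For infinite-dimensional $L^p$ with $p>2$, no uniformly convex and uniformly smooth renorming improves the exponent. We also show that separability cannot be omitted from the characterization.

## 2. Preliminaries

All spaces are real and have dimension at least two. We write $B(z,r)$ for a closed ball and $d(x,C)$ for the distance from $x$ to $C$. The letters $c$ and $M$ denote positive constants that do not depend on $n$ and may change from line to line. For a function $f$, put

$$\Delta f(x,h)=f(x+h)+f(x-h)-2f(x).$$

A norm is *$q$-uniformly convex*, $2\le q<\infty$, if its modulus of convexity is at least $c\varepsilon^q$. It is *$s$-uniformly smooth*, $1<s\le2$, if its modulus of smoothness is at most $M\tau^s$.

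In a smooth space, $Jx$ is the derivative of $\frac12\|\cdot\|^2$ at $x$, and

$$V(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ge(\|x\|-\|y\|)^2. \tag{2.1}$$

The function $V$ is convex in its first variable, satisfies $V(\lambda x,\lambda y)=\lambda^2V(x,y)$, and obeys the identity

$$V(w,x)=V(w,y)+V(y,x)+2\langle y-w,Jx-Jy\rangle. \tag{2.2}$$

In particular, $V(x,y)+V(y,x)=2\langle x-y,Jx-Jy\rangle$. If $Jy=\alpha Jx+(1-\alpha)Jx'$, two applications of (2.2) give

$$V(w,y)=\alpha\big(V(w,x)-V(y,x)\big)+(1-\alpha)\big(V(w,x')-V(y,x')\big). \tag{2.3}$$

If $E$ is uniformly convex and uniformly smooth, then $J$ is a homogeneous homeomorphism of $E$ onto $E^*$, and $J^{-1}$ is the duality mapping of $E^*$.

**PROPOSITION 2.1** (see [6, 11, 14, 20] and [2, Proposition 2.9]). *Let $E$ be a Banach space and let $f=\|\cdot\|^2$. In the statements about $V$, assume that $E$ is smooth.*

1. *$E$ is uniformly convex if and only if $\Delta f(x_n,h_n)\to0$ implies $h_n\to0$ for bounded sequences. In that case $V(x_n+h_n,x_n)\to0$ also implies $h_n\to0$ for bounded sequences.*
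2. *$E$ is $q$-uniformly convex if and only if an estimate $\Delta f(x,h)\ge c\|h\|^q$ holds on each bounded set. In that case an estimate $V(x+h,x)\ge c\|h\|^q$ also holds on each bounded set.*
3. *$E$ is $s$-uniformly smooth if and only if an estimate $\Delta f(x,h)\le M\|h\|^s$ holds on each bounded set. The same bound then holds for $V(x+h,x)$.*
4. *$E$ is uniformly smooth if and only if $E^*$ is uniformly convex. It is $q$-uniformly convex if and only if $E^*$ is $q/(q-1)$-uniformly smooth.*

Let $E$ be uniformly convex and uniformly smooth, and let $C\subset E$ be nonempty, closed, and convex. The *generalized projection* $\Pi_Cx$ is the unique minimizer of $V(\cdot,x)$ on $C$.

**PROPOSITION 2.2** (Alber [1]; see also [11]). *A point $y\in C$ equals $\Pi_Cx$ if and only if*

$$\langle y-w,Jx-Jy\rangle\ge0\quad\text{for all }w\in C. \tag{2.4}$$

*Moreover,*

$$V(w,\Pi_Cx)+V(\Pi_Cx,x)\le V(w,x)\quad\text{for all }w\in C. \tag{2.5}$$

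For $g\in E^*\setminus\{0\}$, the function $\lambda\mapsto\langle J^{-1}(Jx-\lambda g),g\rangle$ is continuous and decreases strictly to $-\infty$. So if $C=\{w:\langle w-u,g\rangle\le0\}$, then (2.4) gives

$$J\Pi_Cx=Jx-\lambda g,\qquad \lambda=\min\{t\ge0:J^{-1}(Jx-tg)\in C\}. \tag{2.6}$$

We also use the geometric observation behind the theorem of [9]. If $B(z,r)\subset C$ and $d(x,C)\le\sigma$, then

$$x+\frac{\sigma}{r+\sigma}(z-x)\in C. \tag{2.7}$$

Indeed, suppose that $\sigma>0$ and let $w\in C$ be nearest to $x$. The point in (2.7) is a convex combination of $w$ and $z+(r/\sigma)(x-w)$.

The next result is contained in the proof of [15, Theorem 3.3]. For Hilbert spaces, see Moreau [16].

**PROPOSITION 2.3** (Matsushita and Takahashi [15]). *Let $E$ be uniformly convex and uniformly smooth. If $\{V(w,x_n)\}$ is nonincreasing for every $w\in B(z,r)$, then $\{x_n\}$ converges strongly to some $u$, and*

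$$2r\|Jx_n-Ju\|\le V(z,x_n)-V(z,u). \tag{2.8}$$

Two elementary facts about recursions follow by estimating $t_{n+1}^{-\gamma}-t_n^{-\gamma}$.

**PROPOSITION 2.4.** *Let $\gamma,\kappa>0$.*

1. *If $0\le t_{n+1}\le t_n-\kappa t_n^{1+\gamma}$ for all $n$, then $t_n=O(n^{-1/\gamma})$.*
2. *If $t_{n+1}\ge t_n-\kappa t_n^{1+\gamma}\ge t_n/2>0$ for all $n$, then $t_n\ge c(n+1)^{-1/\gamma}$.*

Finally, we need a local form of a known passage from functions to norms; compare Borwein et al. [4].

**PROPOSITION 2.5.** *Let $f$ be convex and Lipschitz on a ball $B$ of a Banach space $E$. Suppose that, for some $\kappa>0$, we have $\Delta f(y,h)\ge\kappa\|h\|^q$ whenever $y\pm h\in B$. Then $E$ has an equivalent $q$-uniformly convex norm.*

*Proof.* We may take $B=B(0,2r)$. The function $g(x)=\Delta f(0,x)$ is even, convex, and Lipschitz on $B$, with $g(0)=0$ and $g(x)\ge\kappa\|x\|^q$. Hence $K=\{x\in B:g(x)\le\kappa r^q\}$ is a closed convex symmetric neighborhood of $0$ contained in $B(0,r)$.

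If $y\pm h\in K$, then $\Delta g(y,h)\ge2\kappa\|h\|^q$, so $g(y)\le\kappa r^q-\kappa\|h\|^q$. Since $g$ is Lipschitz, $B(y,c\|h\|^q)\subset K$ for some $c$ independent of $y$ and $h$. Thus the Minkowski functional of $K$ is $q$-uniformly convex. $\square$

## 3. Main results

We begin with the upper estimates. They use the following property of feasibility sequences.

**LEMMA 3.1.** *Let $E$ be uniformly convex and uniformly smooth. Every feasibility sequence converges strongly to a point of $F$. If $E$ is $q$-uniformly convex, then there is $c>0$ such that, for all large $n$,*

$$V(w,x_{n+1})\le V(w,x_n)-c\,d(x_n,F)^q\quad\text{for all }w\in F. \tag{3.1}$$

*Proof.* Put $y_{n,0}=x_n$ and $y_{n,i}=\Pi_iy_{n,i-1}$. By (2.3) and (2.5), each $w\in F$ satisfies

$$V(w,x_{n+1})\le V(w,x_n)-(1-\alpha_n)\sum_{i=1}^mV(y_{n,i},y_{n,i-1}). \tag{3.2}$$

So $\{x_n\}$ converges by Proposition 2.3, and the sum in (3.2) tends to $0$. The points $y_{n,i}$ are bounded because $V(w,y_{n,i})\le V(w,x_0)$. Therefore $\sigma_n=\sum_i\|y_{n,i}-y_{n,i-1}\|\to0$.

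Since $d(x_n,C_i)\le\sigma_n$ for every $i$, (2.7) gives $d(x_n,F)\le M\sigma_n$, and the limit lies in $F$. If $E$ is $q$-uniformly convex, the sum in (3.2) is at least $c\sigma_n^q$, which proves (3.1). $\square$

The next lemma estimates the right-hand side of (2.8). It requires smoothness only in the direction of $z$, because smoothness in the radial direction is automatic.

**LEMMA 3.2.** *Let $E$ be smooth and let $1<s\le2$. Suppose that $\|w\|\le R$ and $V(w+tz,w)\le K|t|^s$ for $|t|\le2$. Put $L=2K+2R^2$. Then*

$$V(w+t(z-w),w)\le L|t|^s\quad\text{for }|t|\le1. \tag{3.3}$$

*If $0<\delta\le1$ and $V(w,x)\le\delta$, then*

$$|V(z,x)-V(z,w)|\le(L+2)\delta^{1-1/s}. \tag{3.4}$$

*Proof.* The point $w+t(z-w)$ is the midpoint of $w+2tz$ and $(1-2t)w$, and $V((1-2t)w,w)=4t^2\|w\|^2$. Convexity gives (3.3). By (2.2),

$$0\le V(w+t(z-w),x)\le L|t|^s+\delta+2t\langle w-z,Jx-Jw\rangle.$$

Taking $t=\pm\delta^{1/s}$, we get $2|\langle w-z,Jx-Jw\rangle|\le(L+1)\delta^{1-1/s}$. Now (3.4) follows from the identity $V(z,x)-V(z,w)=V(w,x)+2\langle w-z,Jx-Jw\rangle$. $\square$

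**PROPOSITION 3.3.** *Let $E$ be $q$-uniformly convex and uniformly smooth, let $F$ be closed and convex, and let $z\in\operatorname{int}F$. Suppose that $\{x_n\}$ satisfies (3.1) for all large $n$. Then $\{x_n\}$ converges strongly to some $u\in F$, and the following hold.*

1. *If $q=2$ and $V(u+tz,u)=O(t^2)$ as $t\to0$, then the convergence is geometric.*
2. *Let $1<s\le2$ and $s<q$. Suppose that for each $R$ there is $K$ such that $V(x+tz,x)\le K|t|^s$ for $\|x\|\le R$ and $|t|\le2$. Then*

$$e_n=O\big(n^{-1/(q-s)}\big),\qquad \|Jx_n-Ju\|=O\big(n^{-(s-1)/(q-s)}\big). \tag{3.5}$$

*Proof.* We discard finitely many terms when necessary. Put $d_n=d(x_n,F)$ and choose $r$ with $B(z,r)\subset F$. By (3.1) and Proposition 2.3, $d_n\to0$ and $x_n\to u\in F$. Moreover,

$$V(w,u)\le V(w,x_n)\quad\text{for all }w\in F. \tag{3.6}$$

If some $x_n$ lies in $F$, the sequence is constant from then on. So we assume that $d_n>0$ for all $n$.

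(1) Put $W_n=V(u,x_n)$ and $g_n=Jx_n-Ju$. By (2.8), and by Lemma 3.2 with $w=u$ and $s=2$, we have $\|g_n\|\le MW_n^{1/2}$. Since $W_n\le2\langle x_n-u,g_n\rangle$, it follows that

$$W_n^{1/2}\le M\|x_n-u\|,\qquad \|g_n\|\le M\|x_n-u\|. \tag{3.7}$$

Let $w\in F$ be nearest to $x_n$. By (2.2),

$$V(w,u)=V(w,x_n)+V(x_n,u)-2\langle x_n-w,g_n\rangle.$$

Together with (3.6) and (3.7), this yields

$$c\|x_n-u\|^2\le V(x_n,u)\le2d_n\|g_n\|\le Md_n\|x_n-u\|.$$

Hence $\|x_n-u\|\le Md_n$ and $W_n\le Md_n^2$. Now (3.1), with $w=u$, gives $W_{n+1}\le(1-c)W_n$. The assertion follows because $c\|x_n-u\|^2\le W_n$.

(2) Put $w_n=\Pi_Fx_n$ and $D_n=V(w_n,x_n)$. With $t=d_n/(r+d_n)$, (2.7) and (3.3) give

$$D_n\le V(x_n+t(z-x_n),x_n)\le Md_n^s.$$

By (3.1),

$$D_{n+1}\le V(w_n,x_{n+1})\le D_n-cd_n^q. \tag{3.8}$$

Thus $D_{n+1}\le D_n-cD_n^{q/s}$, and Proposition 2.4 gives $D_n=O(n^{-s/(q-s)})$. Summing (3.8) from $n$ to $2n-1$, we obtain $cn\,e_{2n}^q\le D_n$. This proves the first estimate in (3.5).

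The sequence $\{w_n\}$ is bounded, and $V(w_n,u)\le D_n$ by (3.6). Apply (3.4) with $w=w_n$, once to $x=x_n$ and once to $x=u$. This gives $V(z,x_n)-V(z,u)\le MD_n^{1-1/s}$, and (2.8) yields the second estimate. $\square$

The point $z$ may be chosen anywhere in an open set, so a dense set of smooth directions is enough. We obtain one by combining two classical renorming devices: the averaging method of John and Zizler [10], and the addition of a weighted sum of squares to the dual norm (see [6, Chapter II]).

**THEOREM 3.4.** *Let $(E,\|\cdot\|)$ be separable and $q$-uniformly convex. There is an equivalent $q$-uniformly convex and uniformly smooth norm $|\cdot|$ in which the following holds. Every sequence that satisfies (3.1) for all large $n$, for a closed convex set $F$ with nonempty interior, has property $(R_q)$. If $q>2$, it also satisfies $|Jx_n-Ju|=O(n^{-1/(q-2)})$. In particular, this applies to all feasibility sequences.*

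*If $\|\cdot\|$ is uniformly smooth and $\eta>0$, the new norm can be chosen so that $|x|\le\|x\|\le(1+\eta)|x|$.*

*Proof.* Put $s=q/(q-1)$. Since $E$ is reflexive, every equivalent norm on $E^*$ is a dual norm.

We first reduce to the case where $\|\cdot\|$ is uniformly smooth. By Enflo's theorem [7], $E^*$ has an equivalent uniformly convex norm $\nu_0$. Let $\|\cdot\|_0$ be its predual norm, and for $j\ge1$ let $\nu_j$ be dual to $(\|\cdot\|_0^2+j^{-1}\|\cdot\|^2)^{1/2}$. By Proposition 2.1, each $\nu_j$ is $s$-uniformly smooth. Also $\nu_j\to\nu_0$ uniformly on bounded sets.

For sufficiently small $\lambda_j>0$, the formula $\nu^2=\sum_{j\geq1}\lambda_j\nu_j^2$ defines an equivalent norm, which is $s$-uniformly smooth by Proposition 2.1(3). If $\Delta(\nu^2)(g_n,h_n)\to0$ for bounded sequences, then the same holds for each $\nu_j^2$, and hence for $\nu_0^2$. So $h_n\to0$, and $\nu$ is uniformly convex. Its predual norm is therefore $q$-uniformly convex and uniformly smooth.

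Now assume that $\|\cdot\|$ is uniformly smooth. Let $\{z_k\}_{k\ge1}$ be dense in the unit ball of $E$, put $\eta_k=2^{-k}\eta$, and define

$$|g|^2=\|g\|^2+\sum_{k=1}^\infty\eta_k\langle z_k,g\rangle^2,\quad g\in E^*. \tag{3.9}$$

By Proposition 2.1, this norm is uniformly convex and $s$-uniformly smooth. Its predual norm $|\cdot|$ is thus uniformly smooth and $q$-uniformly convex, and $|x|\le\|x\|\le(1+\eta)|x|$.

Let $J$ and $V$ refer to the new norm. Since $|\cdot|^2-\eta_k\langle z_k,\cdot\rangle^2$ is convex on $E^*$,

$$|Jx+h|^2\ge|x|^2+2\langle x,h\rangle+\eta_k\langle z_k,h\rangle^2\quad\text{for }x\in E,\ h\in E^*.$$

Consequently,

$$|x+tz_k|^2=\sup_{h\in E^*}\big(2\langle x+tz_k,Jx+h\rangle-|Jx+h|^2\big)\le|x|^2+2t\langle z_k,Jx\rangle+\frac{t^2}{\eta_k}.$$

That is, $V(x+tz_k,x)\le t^2/\eta_k$ for all $x$ and $t$. The interior of $F$ contains a scalar multiple $z$ of some $z_k$. We conclude by Proposition 3.3(1) if $q=2$, and by Proposition 3.3(2) with smoothness exponent $2$ if $q>2$. $\square$

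We turn to the converse. The following pair of half-spaces confines the iteration to a line.

**LEMMA 3.5.** *Let $E$ be uniformly convex and uniformly smooth. Let $\|u\|=1$, let $v\in E^*\setminus\{0\}$ satisfy $\langle u,v\rangle=0$, and put $g=Ju+v$. The half-spaces*

$$C_1=\{x:\langle x,g\rangle\le1\},\qquad C_2=\{x:\langle x,v\rangle\ge0\} \tag{3.10}$$

*satisfy (1.1). For $a>0$, we have $d((1+a)u,F)=a$ and*

$$\Pi_2\Pi_1\big((1+a)u\big)=(1+a-\lambda(a))u,$$

*where $\lambda(a)>0$. Moreover,*

$$2a\lambda(a)\le(1+a)^2V(u+h,u)\quad\text{whenever }\langle h,g\rangle=-\frac{2a}{1+a}. \tag{3.11}$$

*Proof.* The functionals $g$ and $v$ are linearly independent, so (1.1) holds. We have $u\in F$ and $\langle w,Ju\rangle\le1$ for all $w\in F$, which gives the formula for the distance.

Put $x=(1+a)u$ and $y=\Pi_1x$. By (2.6), $Jy=Jx-\lambda g$ with $\lambda>0$, and $\langle y,g\rangle=1$. The point $x'=(1+a-\lambda)u$ lies in $C_2$, and $Jy-Jx'=-\lambda v$. For $w\in C_2$ we thus have

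$$\langle x'-w,Jy-Jx'\rangle=\lambda\langle w,v\rangle\ge0.$$

So $x'=\Pi_2y$ by (2.4).

Finally, let $h$ be as in (3.11) and put $w=(1+a)(u+h)$. Then $\langle w,g\rangle=1-a$, and (2.2) gives

$$2a\lambda=2\langle y-w,Jx-Jy\rangle\le V(w,x)=(1+a)^2V(u+h,u).\qquad\square$$

We call a unit vector $u$ *$q$-flat* if there are nonzero vectors $h_k\to0$ and numbers $\delta_k>0$ such that

$$\frac{\delta_k}{\|h_k\|^q}\to0,\qquad V(u+th_k,u)\le\delta_kt^2\quad\text{for }|t|\le1. \tag{3.12}$$

**PROPOSITION 3.6.** *Let $E$ be uniformly convex and uniformly smooth, let $q\ge2$, and let $u$ be $q$-flat. There is a feasibility sequence for two half-spaces that converges to $u$ and satisfies*

$$e_n=\|x_n-u\|=\|Jx_n-Ju\|>0,\qquad \frac{e_{n+1}}{e_n}\to1,\qquad \limsup_{n\to\infty}n\,e_n^{q-2}=\infty. \tag{3.13}$$

*In particular, it fails $(R_q)$. The half-spaces and $x_0$ do not depend on $\{\alpha_n\}$.*

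*Proof.* The sequence $\{\delta_k^{-1/q}h_k\}$ is unbounded. The functionals $Ju+v$ with $v\neq0$ and $\langle u,v\rangle=0$ span $E^*$. By the uniform boundedness principle, one of them, say $g$, is unbounded on this sequence.

Put $\gamma_k=|\langle h_k,g\rangle|$. After passing to a subsequence, we may assume that $\gamma_k$ decreases strictly to $0$ and that $\delta_k/\gamma_k^q\to0$. Then $\theta_k=2\delta_k/\gamma_k^2\to0$, and we may also assume that $\theta_k\le1/2$.

Take the half-spaces (3.10). If $0<a\le\gamma_k/2$, we can use $h=th_k$ in (3.11), with $|t|=2a/((1+a)\gamma_k)\le1$. This gives

$$\lambda(a)\le\theta_ka\quad\text{for }0<a\le\gamma_k/2. \tag{3.14}$$

Start from $x_0=(1+\gamma_1/2)u$. By induction, $x_n=(1+a_n)u$, where

$$a_{n+1}=a_n-(1-\alpha_n)\lambda(a_n),\qquad 0<a_n/2\le a_{n+1}\le a_n.$$

The three errors in (3.13) all equal $a_n$, and $a_n\to0$ by Lemma 3.1. So (3.14) shows that $a_{n+1}/a_n\to1$.

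Let $n_k$ be the first index with $a_{n_k}\le\gamma_k/2$. Then $a_{n_k}\ge\gamma_k/4$. Put $j_k=\lfloor1/(2\theta_k)\rfloor$, so that $j_k\ge1/(4\theta_k)$. By (3.14) and Bernoulli's inequality,

$$a_{j_k}\ge a_{n_k+j_k}\ge(1-j_k\theta_k)\frac{\gamma_k}{4}\ge\frac{\gamma_k}{8}.$$

Therefore $j_ka_{j_k}^{q-2}\ge8^{1-q}\gamma_k^q/\delta_k\to\infty$. $\square$

It remains to find a flat point. The failure of $q$-uniform convexity gives almost flat segments in different places, whereas (3.12) requires infinitely many of them through one point. The next proposition is in the spirit of the work of Fabian [8] and of Borwein and Noll [5], which relates pointwise second-order behavior to the isomorphic structure of the space.

**PROPOSITION 3.7.** *Let $E$ be a smooth Banach space that has no equivalent $q$-uniformly convex norm. Then $E$ contains a $q$-flat unit vector.*

*Proof.* Let $f_0=\|\cdot\|^2$, let $\|y_0\|=1$, and let $r_0=1/2$. Suppose that we have chosen $y_{k-1}$, $r_{k-1}$, and a convex function $f_{k-1}$ that is Lipschitz on bounded sets. By Proposition 2.5, there are $y_k$ and $h_k\ne0$ with $y_k\pm h_k\in B(y_{k-1},r_{k-1}/4)$ and

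$$\Delta f_{k-1}(y_k,h_k)<\delta_k:=\|h_k\|^q/k.$$

Put $\ell_k=\frac12\big(f_{k-1}(y_k+h_k)-f_{k-1}(y_k-h_k)\big)$, and define

$$\phi_k(y,t)=f_{k-1}(y+th_k)-\ell_kt-4\delta_kt^2,\qquad f_k(y)=\max_{|t|\le1}\phi_k(y,t). \tag{3.15}$$

Then $f_k$ is again convex and Lipschitz on bounded sets.

The convex function $t\mapsto f_{k-1}(y_k+th_k)-\ell_kt$ takes the same value at $1$ and $-1$, and this value is less than $f_{k-1}(y_k)+\delta_k/2$. Hence $\phi_k(y_k,t)<\phi_k(y_k,0)-\delta_k/2$ for $1/2\le|t|\le1$. We can therefore choose $0<r_k\le r_{k-1}/2$ such that

$$\phi_k(y,t)<\phi_k(y,0)\quad\text{for }y\in B(y_k,r_k),\ \tfrac12\le|t|\le1. \tag{3.16}$$

This completes the induction.

For every $k\ge0$, we have $\sum_{j>k}(\|y_j-y_{j-1}\|+\|h_j\|)\le r_k$. So $\bar y=\lim y_k$ exists, and

$$\bar y+\sum_{j>k}t_jh_j\in B(y_k,r_k)\quad\text{whenever all }|t_j|\le1. \tag{3.17}$$

Each $f_k$ is a supremum of functions $\|\cdot+a\|^2+\text{const}$ with $\|a\|\le1/2$. It is therefore 4-Lipschitz on $B(0,3/2)$, and so $|\ell_k|\le4\|h_k\|$. Also $\delta_k\le\|h_k\|$. It follows that

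$$\Theta(t_1,t_2,\dots)=\Big\|\bar y+\sum_jt_jh_j\Big\|^2-\sum_j\big(\ell_jt_j+4\delta_jt_j^2\big)$$

is continuous on the compact cube $[-1,1]^{\mathbb N}$. Let $(\tau_j)$ be a maximizer and put $u=\bar y+\sum_j\tau_jh_j$. By (3.17) with $k=0$, we have $u\neq0$.

Fix $k$, keep $t_j=\tau_j$ for $j>k$, and maximize $\Theta$ over $t_1,\dots,t_{k-1}$. By (3.15), the result is $\phi_k(\bar y+\sum_{j>k}\tau_jh_j,\,t_k)$ plus a constant. This function of $t_k$ is maximal at $\tau_k$, so (3.16) and (3.17) imply $|\tau_k|<1/2$. Varying the $k$th coordinate alone, we obtain

$$\|u+th_k\|^2\le\|u\|^2+(\ell_k+8\delta_k\tau_k)t+4\delta_kt^2\quad\text{for }|t|\le\tfrac12.$$

Equality holds at $t=0$, so the coefficient of $t$ equals $2\langle h_k,Ju\rangle$. Thus $V(u+th_k,u)\le4\delta_kt^2$ for $|t|\le1/2$. Replacing $u$, $h_k$, $\delta_k$ by $u/\|u\|$, $h_k/(2\|u\|)$, $\delta_k/\|u\|^2$, we get (3.12). $\square$

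We can now state the characterization.

**THEOREM 3.8.** *Let $E$ be a separable Banach space, let $2\le q<\infty$, and let $\{\alpha_n\}\subset[0,1]$ satisfy $\limsup\alpha_n<1$. The following are equivalent.*

1. *$E$ has an equivalent $q$-uniformly convex norm.*
2. *$E$ has an equivalent uniformly convex and uniformly smooth norm in which every feasibility sequence satisfies $(R_q)$.*
3. *$E$ has an equivalent uniformly convex and uniformly smooth norm in which every feasibility sequence for two half-spaces satisfies $(R_q)$.*

*The implication $(3)\Rightarrow(1)$ holds without separability. For $q>2$, the theorem remains true with $\|Jx_n-Ju\|$ in place of $e_n$ in $(R_q)$.*

*Proof.* Theorem 3.4 gives $(1)\Rightarrow(2)$, and $(2)\Rightarrow(3)$ is immediate. Suppose that (1) fails. For every equivalent uniformly convex and uniformly smooth norm, Proposition 3.7 provides a $q$-flat point, and Proposition 3.6 then provides a sequence for two half-spaces that fails $(R_q)$. So (3) fails. Both Theorem 3.4 and (3.13) also cover the error $\|Jx_n-Ju\|$. $\square$

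## 4. Applications

Our first application concerns (1.3). Following [15], a mapping $T:C\to C$ with fixed point set $F(T)$ is *relatively nonexpansive* if two conditions hold. First, $V(w,Tx)\le V(w,x)$ for all $w\in F(T)$ and $x\in C$. Second, $F(T)$ contains every weak limit of a sequence $\{y_n\}\subset C$ with $y_n-Ty_n\to0$. The set $F(T)$ is then closed and convex.

**THEOREM 4.1.** *Let $E$ be a separable $q$-uniformly convex space, equipped with the norm of Theorem 3.4. Let $C\subset E$ be closed and convex, and let $T:C\to C$ be relatively nonexpansive with $\operatorname{int}F(T)\neq\emptyset$. Suppose that an estimate $d(x,F(T))\le M\|x-Tx\|$ holds on each bounded subset of $C$. If $x_0\in C$ and $\liminf\alpha_n(1-\alpha_n)>0$, then the sequence (1.3) satisfies $(R_q)$ with $F=F(T)$.*

*Proof.* Put $y_n=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JTx_n)$. By (2.3) and (2.5), each $w\in F(T)$ satisfies

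$$V(w,x_{n+1})\le V(w,x_n)-\alpha_nV(y_n,x_n)-(1-\alpha_n)V(y_n,Tx_n).$$

The points $x_n$, $Tx_n$, and $y_n$ are bounded. By Proposition 2.1(2), for large $n$ the subtracted terms add up to at least $c\|x_n-Tx_n\|^q$. So (3.1) holds, and Theorem 3.4 applies. $\square$

Next we consider $L^p$ spaces. For $p<2$, slow convergence comes from flatness of the dual norm, and a different pair of half-spaces detects it.

**LEMMA 4.2.** *Let $E$ be uniformly convex and uniformly smooth. Let $u\in E$ and $v\in E^*$ be unit vectors with $\langle u,v\rangle=0$. Suppose that $\|Ju+tv\|=1+O(t^\rho)$ as $t\downarrow0$, where $\rho>2$. For the half-spaces*

$$C_1=\{x:\langle x-u,v-Ju\rangle\le0\},\qquad C_2=\{x:\langle x-u,Ju\rangle\le0\}, \tag{4.1}$$

*there is a feasibility sequence that converges to $u$, but not geometrically. It has the form*

$$Jx_n=(1+b_n-a_n)Ju+a_nv,\qquad c(n+1)^{-1/(\rho-2)}\le a_n,b_n\le\tfrac14. \tag{4.2}$$

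*Proof.* The two functionals in (4.1) are linearly independent, so (1.1) holds. Put $\xi=Ju$ and $\beta(t)=\|\xi+tv\|-1$. The function $\beta$ is convex, differentiable, and nonnegative, and $\beta(t)\le Kt^\rho$ on $[0,1]$ for some $K>0$. Define

$$\omega(t)=2^{\rho+1}Kt^{\rho-1},\qquad \chi(t)=t-\omega(t),\qquad x(a,b)=J^{-1}\big(\xi+a(v-\xi)+b\xi\big).$$

Choose $0<t_0\le1/4$ such that $\chi$ is increasing and $\chi(t)\ge t/2$ on $[0,t_0]$. We claim that

$$x(\chi(t),t)\in C_1,\qquad x(t,\chi(t))\in C_2\quad\text{for }0<t\le t_0. \tag{4.3}$$

Write $\omega=\omega(t)$. For $x=x(\chi(t),t)$, we have $Jx=(1+\omega)\xi+\chi(t)v$, and so $1+\omega\le\|x\|\le1+t$. Differentiating the dual norm in the direction $v$, we get

$$0\le\langle x,v\rangle=\|x\|\,\beta'\Big(\frac{\chi(t)}{1+\omega}\Big)\le(1+t)\frac{\beta(2t)}{t}\le\frac{(1+t)\omega}{2}.$$

From $(1+\omega)^2\le\langle x,Jx\rangle$ we obtain $\langle x,\xi\rangle\ge1+\omega-t\langle x,v\rangle$. Hence

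$$\langle x-u,v-\xi\rangle\le(1+t)\langle x,v\rangle-\omega\le0.$$

For $x=x(t,\chi(t))$, we have

$$\langle x,\xi\rangle\le\|(1-\omega)\xi+tv\|\le(1-\omega)(1+\beta(2t))\le(1-\omega)(1+\omega)\le1.$$

This proves (4.3).

By (2.6), $\Pi_1$ can only decrease the coordinate $a$, and $\Pi_2$ can only decrease $b$. By (4.3), if $a,b\in[t,t_0]$, then both coordinates lie in $[\chi(t),t_0]$ after either projection. The averaging in (1.4) is affine in $(a,b)$.

Start from $x_0=x(t_0,t_0)$ and put $t_{j+1}=\chi(t_j)$. Then $x_n=x(a_n,b_n)$, where $a_n$ and $b_n$ are nonincreasing and lie in $[t_{2n},t_0]$. Proposition 2.4 gives (4.2). The limit $\bar x=x(a,b)$ belongs to $F$ and has $a,b\ge0$. So $\langle\bar x-u,J\bar x-Ju\rangle\le0$, which forces $\bar x=u$. In particular, $a_n\to0$.

Finally, write $J\Pi_1x_n=Jx_n-\lambda_n(v-\xi)$, so that $a_n-a_{n+1}\le\lambda_n\le a_n$. By the mean value theorem,

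$$\|x_n\|^2-\|\Pi_1x_n\|^2=2\lambda_n\langle\tilde x_n,v-\xi\rangle$$

for some points $\tilde x_n\to u$. The pairing on the right tends to $-1$. By (2.1) and (2.5), both $\|x_n\|$ and $\|\Pi_1x_n\|$ differ from $1$ by at most $V(u,x_n)^{1/2}$. Thus, for large $n$,

$$a_n-a_{n+1}\le MV(u,x_n)^{1/2}\le M\|x_n-u\|^{1/2}.$$

Geometric convergence of $\{x_n\}$ would therefore imply geometric decay of $a_n$, contrary to (4.2). $\square$

We recall from [14, Section 1.e] that $L^p$ is $\max\{p,2\}$-uniformly convex and $\min\{p,2\}$-uniformly smooth for $1<p<\infty$.

**THEOREM 4.3.** *Let $E=L^p(\mu)$ have its usual norm and dimension at least two, where $1<p<\infty$ and $p\neq2$. Every feasibility sequence satisfies*

$$e_n=O\big(n^{-1/|p-2|}\big).$$

*There is a feasibility sequence for two half-spaces with $e_n\ge c(n+1)^{-1/|p-2|}$ for all $n$.*

*Proof.* The upper bound follows from Lemma 3.1 and Proposition 3.3(2). For the lower bound, take disjointly supported unit vectors $u$ and $w$, and put $v=Jw$.

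Let $p>2$. Apply Lemma 3.5 with $h=-\tau w$, where $\tau=2a/(1+a)$. Since

$$V(u+h,u)=(1+\tau^p)^{2/p}-1\le\tau^p,$$

we obtain $\lambda(a)\le(2a)^{p-1}$. For small $a_0>0$, the iterates are therefore $x_n=(1+a_n)u$, with $e_n=a_n$ and $a_{n+1}\ge a_n-(2a_n)^{p-1}\ge a_n/2$. Proposition 2.4 gives the bound.

Let $p<2$ and put $\rho=p/(p-1)$. Then $\|Ju+tv\|=(1+|t|^\rho)^{1/\rho}$, so Lemma 4.2 applies. Since $\langle x,v\rangle\le0$ on $F$,

$$d(x_n,F)\ge\langle x_n,v\rangle=\|x_n\|^{2-\rho}a_n^{\rho-1}\ge c(n+1)^{-(\rho-1)/(\rho-2)}.$$

As $(\rho-1)/(\rho-2)=1/(2-p)$, the proof is complete. $\square$

The speed also depends on the limit. Call $u$ *slow* if some feasibility sequence converges to $u$ but not geometrically.

**THEOREM 4.4.** *Let $\mu$ be $\sigma$-finite, and let $L^p(\mu)$ have its usual norm.*

1. *If $1<p<2$, then $u$ is slow if and only if $u\neq0$ and $u$ vanishes on a set of positive measure.*
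2. *If $2<p<\infty$ and $L^p(\mu)$ is infinite-dimensional, then every $u\neq0$ is slow.*

*Proof.* By homogeneity, we may normalize a nonzero $u$.

(1) Suppose that $u$ is nonzero almost everywhere. The functions $z$ for which $z/u$ is bounded are dense, so one of them lies in $\operatorname{int}F$. For this $z$, the function $t\mapsto\int|u|^p|1+tz/u|^p\,d\mu$ is $C^2$ near $0$. Hence $V(u+tz,u)=O(t^2)$. The same estimate is trivial for $u=0$. In both cases, $u$ is not slow by Proposition 3.3(1). In the remaining case, apply Lemma 4.2 with a unit vector $v\in L^{p/(p-1)}$ supported where $u$ vanishes.

(2) Take unit vectors $w_k$ with pairwise disjoint supports $A_k$. By Hölder's inequality,

$$\eta_k:=\int|u|^{p-2}w_k^2\,d\mu\le\Big(\int_{A_k}|u|^p\,d\mu\Big)^{1-2/p}\to0.$$

The function $t\mapsto\|u+tw_k\|^2$ is $C^2$ near $0$, and its second derivative at $0$ is at most $2(p-1)\eta_k$. So there is $0<\tau_k\le1/k$ such that

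$$V(u+tw_k,u)\le\big((p-1)\eta_k+1/k\big)t^2\quad\text{for }|t|\le\tau_k.$$

The vectors $h_k=\tau_kw_k$ show that $u$ is 2-flat, and Proposition 3.6 applies. $\square$

Our last result describes the effect of renorming on Theorem 4.3. Its third part shows that the implication $(1)\Rightarrow(3)$ of Theorem 3.8 can fail without separability.

**THEOREM 4.5.** *In the following statements, all new norms are required to be equivalent to the usual norm, uniformly convex, and uniformly smooth.*

1. *Let $1<p<2$, let $L^p(\mu)$ be separable, and let $\eta>0$. There is a norm with $|x|\le\|x\|_p\le(1+\eta)|x|$ in which every feasibility sequence converges geometrically.*
2. *Let $2<p<\infty$ and let $L^p(\mu)$ be infinite-dimensional. For every norm and every $\sigma>1/(p-2)$, some feasibility sequence for two half-spaces satisfies $\limsup n^\sigma e_n=\infty$.*
3. *Let $1<p<2$ and let $\Gamma$ be uncountable. For every norm on $\ell^p(\Gamma)$, some feasibility sequence for two half-spaces does not converge geometrically.*

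*Proof.* Part (1) is a case of Theorem 3.4.

For (2), put $q=2+1/\sigma<p$. A $q$-uniformly convex space has cotype $q$ [14, Section 1.e]. The space $L^p(\mu)$ contains $\ell^p$ and does not have cotype $q$, so it has no equivalent $q$-uniformly convex norm. Apply Propositions 3.7 and 3.6.

For (3), put $\rho=p/(p-1)$, and let $|\cdot|$ be the dual of the given norm on $\ell^\rho(\Gamma)$. We use Stegall's variational principle [19] in the following form: a bounded continuous function on a closed ball of a reflexive space attains its minimum after the addition of a suitable continuous linear functional, which can be chosen with arbitrarily small norm.

Fix $|\xi_0|=1$, and let $B=\{g:|g-\xi_0|\le1/2\}$. Choose $K$ so large that

$$\phi(g)=K\|g-\xi_0\|_\rho^\rho-|g|^2$$

is nonnegative on the boundary of $B$. Since $\phi(\xi_0)=-1$, a small linear perturbation of $\phi$ attains its minimum on $B$ at an interior point $\xi$. In particular, $\xi\neq0$.

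The support of $\xi-\xi_0$ is countable. Let $v$ be a coordinate vector supported outside it. For small $t$ we have $\Delta\phi(\xi,tv)\ge0$, that is,

$$|\xi+tv|^2+|\xi-tv|^2-2|\xi|^2\le2K|t|^\rho.$$

Put $u=J^{-1}\xi$. By (2.1), applied in the dual space to both $\xi+tv$ and $\xi-tv$,

$$\big(|\xi+tv|-|\xi|\big)^2\le|\xi+tv|^2-|\xi|^2-2t\langle u,v\rangle\le2K|t|^\rho.$$

Since $\rho>2$, the outer terms show that the derivative of $t\mapsto|\xi+tv|$ vanishes at $0$. So $\langle u,v\rangle=0$, and the second inequality gives $|\xi+tv|=|\xi|+O(|t|^\rho)$. After normalizing $u$ and $v$, we conclude by Lemma 4.2. $\square$
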